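# The Lifted Information Ratio as a Quantization Problem: Exact Regret Asymptotics for Thompson Sampling with K Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case Bayesian regret of $K$-armed logistic and linear-Gaussian contextual bandits, including the leading constant. We work in the model of Neu, Olkhovskaya, Papini and Schwartz (2022), where an adaptive adversary chooses the contexts without seeing the parameter. Fix a dimension $d\ge2$ and any compactly supported prior with finite differential entropy, or a Gaussian prior in the Gaussian model. We construct an adversary that forces every algorithm to incur regret
$$(1-o(1))\sqrt{\nu\,(d-1)\,V_{K,d-1}\,T\log T},$$
and we prove that Thompson sampling matches this value against all adversaries. Here $\nu$ is the largest variance of a loss, and $V_{K,m}$ is the variance explained by the best $K$-means clustering of a standard Gaussian in $\mathbb R^m$. For logistic bandits, the factor $2Kd$ in the bound of Neu et al. can therefore be lowered asymptotically to $(d-1)V_{K,d-1}/4\le\frac12(d-1)\log K$, and no further.

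## 1 Introduction

The information ratio of Russo and Van Roy (2016) bounds the regret of Thompson sampling (Thompson, 1933) in terms of the information that the algorithm collects. Neu et al. (2022) applied this method to adversarial contexts by measuring information about the parameter itself. With $K$ actions and $d$ parameters, their *lifted* ratio gives regret $(1+o(1))\sqrt{2KdT\log T}$ for logistic bandits. For linear-Gaussian bandits they bound the ratio by $\min\{d,2(1+\log K)\}$ and obtain regret of order $\sqrt{d\min\{d,\log K\}T\log T}$. They ask how much the dependence on $K$ in the logistic bound can be reduced.

The closest lower bound is that of Li, Wang and Zhou (2019). They show that the minimax regret of linear contextual bandits is $\Omega(\sqrt{dT\log K\log(T/d)})$ when $K\le2^{d/2}$. Their contexts are oblivious, but are chosen together with the parameter. Their result therefore gives no bound for a fixed prior and an adversary that cannot see the parameter, and it leaves the constant undetermined. The same frequentist viewpoint is taken by Li et al. (2021) for infinite action sets and by Jin (2026) for adaptive ones.

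For logistic bandits, Faury et al. (2020) and Abeille et al. (2021) moved the slope of the link function to lower-order terms, and Bae and Lee (2026) obtain $\widetilde O(\sqrt{dT})$ regret. Bayesian upper bounds for Thompson sampling were given by Dong and Van Roy (2018), Gouverneur et al. (2024) and Zhu et al. (2026), among others. None of these results has a matching leading constant. Singhvi et al. (2026) do compute exact Bayes regret in a different, high-dimensional limit, where Thompson sampling is strictly suboptimal.

We show that maximizing the Gaussian lifted information ratio over contexts amounts to quantizing a Gaussian vector with $K$ points. An optimal codebook yields a context in which no policy has a better ratio than Thompson sampling. Our main result is that an adversary can sustain such contexts for almost the whole horizon, for each prior in a broad class and under both likelihoods. We complement it with a matching upper bound for unmodified Thompson sampling. As far as we know, this is the first exact leading constant for these problems with $K$ actions and adversarial contexts, even for $K=2$.

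Section 2 sets up the model and Section 3 relates the information ratio to quantization. The regret bounds are stated in Section 4 and proved in Section 5, with auxiliary proofs in Appendix A. Section 6 discusses their limits.

**Notation.** We write $[K]=\{1,\dots,K\}$, $|x|$ for the Euclidean norm, $|x|_H^2=x^\top Hx$, and $h(\cdot)$ for differential entropy. Logarithms are natural unless marked otherwise.

## 2 Preliminaries

Fix $d\ge2$, $K\ge2$ and $B>0$. A parameter $\theta^\star\in\mathbb R^d$ is drawn from a known prior $Q_1$. In round $t$ the adversary presents a context $X_t=(\varphi_t(a))_{a\in[K]}$, which may be any list of vectors of norm at most $B$. The algorithm picks $A_t\in[K]$ and observes a loss $L_t$ with mean $\ell_t(\theta^\star,A_t)$, where $\ell_t(\theta,a)=\mu(\langle\theta,\varphi_t(a)\rangle)$. Both players may randomize and use the history $\mathcal F_{t-1}$ of contexts, actions and losses. Neither sees $\theta^\star$. We consider two likelihoods.

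* **Logistic model.** $L_t$ is Bernoulli and $\mu(z)=1/(1+e^{-z})$. We set $\nu=1/4$.
* **Gaussian model.** $L_t$ is Gaussian with variance $\sigma^2$ and $\mu(z)=z$. We set $\nu=\sigma^2$.

Let $A_t^\star$ minimize $\ell_t(\theta^\star,\cdot)$, with ties always resolved by the smallest index. The Bayesian regret is
$$R_T=\mathbb E\sum_{t=1}^T\big(\ell_t(\theta^\star,A_t)-\ell_t(\theta^\star,A^\star_t)\big).$$
Let $Q_t$ be the law of $\theta^\star$ given $\mathcal F_{t-1}$, and let $\bar\theta_t$ be its mean. We write $\mathbb E_t$ for expectation given $(\mathcal F_{t-1},X_t)$, and set $\bar\ell_t(a)=\mathbb E_t\ell_t(\theta^\star,a)$ and $\varphi_t=\varphi_t(A_t)$.

Thompson sampling (TS) draws $\theta_t\sim Q_t$ and plays the minimizer of $\ell_t(\theta_t,\cdot)$. Under TS, $A_t$ and $A_t^\star$ have the same conditional law $\pi_t$, and $A_t$ is conditionally independent of $\theta^\star$. Hence
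$$\mathbb E_t\big[\ell_t(\theta^\star,A_t)-\ell_t(\theta^\star,A_t^\star)\big]=\mathbb E_t\big[\bar\ell_t(A_t^\star)-\ell_t(\theta^\star,A_t^\star)\big].\tag{1}$$

## 3 Regret, information ratio, and quantization

For $\xi\sim\mathcal N(0,I_m)$, define
$$V_{K,m}=m-\min_{c_1,\dots,c_K\in\mathbb R^m}\mathbb E\min_{a\in[K]}|\xi-c_a|^2 .$$
The minimum is attained (Graf and Luschgy, 2000).

**Lemma 1.**

1. For any $[K]$-valued random variable $A$, arbitrarily dependent on $\xi$, and any fixed $v_1,\dots,v_K\in\mathbb R^m$, we have $(\mathbb E\langle v_A,\xi\rangle)^2\le V_{K,m}\,\mathbb E|v_A|^2$.
2. Let $(c_a)$ be an optimal codebook, let $q(\xi)$ index a nearest codeword, and put $c=c_{q(\xi)}$. Then $\mathbb Ec=0$ and $\mathbb E\langle c,\xi\rangle=\mathbb E|c|^2=V_{K,m}$.
3. We have $V_{K,m}=V_{K,K-1}$ for $m\ge K-1$, and $V_{2,m}=2/\pi$. In general,
$$\tfrac2\pi\min\{m,\lfloor\log_2K\rfloor\}\le V_{K,m}\le m(1-K^{-2/m})\le\min\{m,2\log K\}.$$

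*Proof.* For every real $s$,
$$2s\,\mathbb E\langle v_A,\xi\rangle-s^2\,\mathbb E|v_A|^2=m-\mathbb E|\xi-sv_A|^2\le V_{K,m}.$$
Optimizing over $s$ gives part 1. An optimal codeword whose cell has positive probability is the mean of that cell. Thus $c=\mathbb E[\xi\mid q(\xi)]$, which gives part 2.

Since $\mathbb Ec=0$, the codewords in use span at most $K-1$ dimensions, and only the projection of $\xi$ on their span matters. This gives the first claim of part 3. The value $V_{2,1}=2/\pi$ is classical (Max, 1960). The lower bound follows by quantizing $\min\{m,\lfloor\log_2K\rfloor\}$ coordinates to $\pm\sqrt{2/\pi}$. The upper bound is the Gaussian distortion-rate inequality $\mathbb E|\xi-c|^2\ge mK^{-2/m}$ (Cover and Thomas, 2006). ∎

Part 1 is a sharp form, for $K$ alternatives, of the selection-bias inequalities of Russo and Zou (2016).

In the Gaussian model, Neu et al. work with the variance form of the lifted information ratio,
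$$\delta_t=\frac{\big(\mathbb E_t[\ell_t(\theta^\star,A_t)-\ell_t(\theta^\star,A_t^\star)]\big)^2}{\mathbb E_t\big[(\ell_t(\theta^\star,A_t)-\bar\ell_t(A_t))^2\big]}.$$
For a Gaussian posterior, the denominator is asymptotic to $2\sigma^2$ times the information gain as the features shrink. Their Lemma 3 gives $\delta_t\le\min\{d,2(1+\log K)\}$.

**Theorem 1.** *In the Gaussian model with a Gaussian posterior, TS satisfies $\delta_t\le V_{K,d}$. For every $\epsilon>0$ there are a Gaussian posterior and a context for which every policy has $\delta_t\ge V_{K,d-1}-\epsilon$. In particular, for $d\ge K$ the best possible bound is $V_{K,K-1}$.*

*Proof.* Write $\theta^\star=\bar\theta_t+\Sigma^{1/2}\xi$ and $v_a=\Sigma^{1/2}\varphi_t(a)$. By (1), TS has $\delta_t=(\mathbb E_t\langle v_{A_t^\star},\xi\rangle)^2/\mathbb E_t|v_{A_t^\star}|^2$, so Lemma 1 gives the upper bound.

For the lower bound, take an optimal codebook in $\mathbb R^{d-1}$ and put $V=V_{K,d-1}$. Let $\theta^\star=(\xi,1+s\xi')$, where $(\xi,\xi')\sim\mathcal N(0,I_d)$, and let
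$$\varphi_t(a)=\big(-c_a,\ |c_a|^2/2\big).\tag{2}$$
Rescaling the features to norm at most $B$ does not change $\delta_t$. A policy with $\mathbb E|c_{A_t}|^2=p$ has expected loss $p/2$, while the action $q(\xi)$ has expected loss $-V/2$. The regret is thus at least $(p+V)/2\ge\sqrt{pV}$. The denominator is at most $p(1+s^2\max_a|c_a|^2/4)$. Now let $s\to0$. ∎

## 4 Main results

**Assumption 1.** Either $Q_1$ is supported in a ball of radius $S$ and has a density with finite differential entropy, or the model is Gaussian and $Q_1$ is a nondegenerate Gaussian.

Every bounded density on a ball qualifies, with no smoothness or log-concavity required. Below, $d,K,B,\sigma$ and $Q_1$ are fixed and $T\to\infty$. The $o(1)$ terms do not depend on the algorithm or the adversary.

**Theorem 2.** *Under Assumption 1, for each $T$ there is an adversary against which every algorithm has*
$$R_T\ge(1-o(1))\sqrt{\nu\,(d-1)\,V_{K,d-1}\,T\log T}.$$

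**Theorem 3.** *Under Assumption 1, against every adversary, TS has*
$$R_T\le(1+o(1))\sqrt{\nu\,(d-1)\,V_{K,d-1}\,T\log T}.$$

The constant does not depend on the prior or on $B$. The lower bound applies even to the Bayes-optimal algorithm that knows the adversary's strategy. Some assumption on the prior is needed in Theorem 2, since Neu et al. show that finitely supported priors give $O(\sqrt T)$ regret in the logistic model.

### 4.1 Logistic bandits

**Corollary 1.** *In the logistic model under Assumption 1, the worst-case regret of TS and that of the best algorithm are both*
$$\big(\tfrac12+o(1)\big)\sqrt{(d-1)V_{K,d-1}\,T\log T}.$$
*For two actions this is $(1+o(1))\sqrt{(d-1)T\log T/(2\pi)}$.*

The factor $\sqrt{dT\log T}$ in Corollary 1 of Neu et al. is thus unavoidable for every such prior. Their factor $\sqrt{2K}$ is replaced by $\frac12\sqrt{V_{K,d-1}}$, which has order $\sqrt{\min\{d,\log K\}}$.

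### 4.2 Linear bandits with Gaussian noise

By Lemma 1, the product $(d-1)V_{K,d-1}$ is within universal constant factors of $d\min\{d,\log K\}$. For $\sigma=1$ and large $T$, Corollary 2 of Neu et al. therefore has the correct order in $d$, $K$ and $T$. Theorems 2 and 3 give the exact room for improvement: its coefficient $2d\min\{d,2(1+\log K)\}$ becomes $(d-1)V_{K,d-1}$.

## 5 Analysis

Dividing losses and features by $\sigma$, we take $\sigma=1$. In both models $\mu'\le\mu'(0)=\nu\le1$ and $|(\log\mu')'|\le1$. Moreover $\mu'=\Lambda\circ\mu$, where $\Lambda(p)=p(1-p)$ in the logistic model and $\Lambda\equiv1$ in the Gaussian model.

Put $m=d-1$ and $V=V_{K,m}$. The letter $C$ denotes constants that depend only on $d,K,B,Q_1$ and may change between occurrences.

### 5.1 A Gaussian approximation for arbitrary designs

The posterior need not approach a Gaussian, because the players may leave some directions unexplored. We handle this by conditioning on an auxiliary observation that neither player sees.

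Fix $\eta\in(0,1)$ and put $r=\sqrt\eta$. Let $N$ be an independent standard Gaussian vector conditioned on $|N|\le1/r$, and set
$$Z=\theta^\star+\eta N,\qquad \mathcal B=\{\theta:|\theta-Z|\le r\},\qquad\hat\theta_t=\mathbb E[\theta^\star\mid Z,\mathcal F_{t-1}].$$
Both $\theta^\star$ and $\hat\theta_t$ lie in $\mathcal B$. Define
$$D_t(a)=\mathbb E_t[\ell_t(\theta^\star,a)\mid Z]-\bar\ell_t(a),\qquad\alpha_t(a)=\Lambda(\bar\ell_t(a))\in[1/C,\nu],$$
$$H_t=\eta^{-2}I_d+\sum_{s<t}\alpha_s(A_s)\varphi_s\varphi_s^\top,\qquad u_t=H_t^{1/2}(\theta^\star-\hat\theta_t).$$
The matrix $H_t$ is $\mathcal F_{t-1}$-measurable. Since $\mu$ and $\Lambda$ are 1-Lipschitz,
$$|\mu'(\langle\theta,\varphi_t(a)\rangle)-\alpha_t(a)|\le2Br+|D_t(a)|\qquad\text{for all }\theta\in\mathcal B.\tag{3}$$

**Lemma 2.** *There is a function $\varepsilon(\eta)$, tending to $0$ as $\eta\to0$, such that the following holds for all algorithms, adversaries and horizons.*

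1. $\sum_t\mathbb E D_t(A_t)^2\le C\log(2/\eta)$.
2. *For each $t$ there is a vector $\xi_t$, generated from $(\theta^\star,Z,\mathcal F_{t-1})$ and fresh randomness, that is $\mathcal N(0,I_d)$ given $(Z,\mathcal F_{t-1})$ and satisfies $\mathbb E|u_t-\xi_t|^2\le\varepsilon(\eta)^2$.*

The proof is in Appendix A.1. By construction, $(\theta^\star,Z,\xi_t)$ is independent of both players' round-$t$ choices given $\mathcal F_{t-1}$.

### 5.2 The proof of Theorem 2

The adversary offers the context (2), aligned with the posterior mean, randomly rotated, and stretched at a geometric rate. Geometrically growing features go back to Li, Wang and Zhou (2019). Balancing estimation error against the cost of exploration follows Rusmevichientong and Tsitsiklis (2010).

**The adversary.** Fix $\beta\in(0,1)$ and an optimal codebook $(c_a)$ in $\mathbb R^m$, and let $\bar c=\max_a|c_a|$. Set
$$T_0=\lceil\log T\rceil,\quad\gamma=\frac{(1-\beta)\log T}{T},\quad\Delta=\sqrt{\frac{\gamma m}{(1+\beta)\nu V}},\quad\tau_t=T_0(1+\gamma)^{t-T_0-1}.$$
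In the first $T_0$ rounds all actions have the same feature $Be_i$, where $e_i$ cycles through the coordinate vectors.

A later round is *active* if $|\bar\theta_t|\ge\beta$. In an inactive round all features are zero. In an active round, let $J_t$ be an $\mathcal F_{t-1}$-measurable $d\times m$ matrix whose columns form an orthonormal basis of $\bar\theta_t^\perp$. Draw a fresh uniformly random $m\times m$ orthogonal matrix $O_t$, and offer
$$\varphi_t(a)=\Delta\Big(-\sqrt{\tau_t}\,J_tO_tc_a+\frac{|c_a|^2}{2}\,\frac{\bar\theta_t}{|\bar\theta_t|^2}\Big).$$
The posterior is a function of the history alone, so this strategy does not depend on the algorithm.

For large $T$ we have $\bar c^2/(4\beta^2)\le\beta T_0$, and hence
$$\nu|\varphi_t(a)|^2\le(1+\beta)\nu\Delta^2\tau_t|c_a|^2=\gamma m\tau_t|c_a|^2/V.\tag{4}$$
Since $\tau_t\le T_0T^{1-\beta}$, these features tend to zero uniformly, so they are admissible for large $T$. In the logistic model all logits after round $T_0$ also tend to zero uniformly. By the mean value theorem, in both models,
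$$R_T\ge(\nu-o(1))\sum_{t>T_0}\mathbb Es_t,\qquad s_t=\mathbb E\big[\langle\theta^\star,\varphi_t-\varphi_t(A_t^\star)\rangle\mid\mathcal F_{t-1}\big]\ge0.\tag{5}$$

For the analysis, fix $\eta$ so small that $2r\bar c^2\le\beta^2V$ and $m\bar c\,\varepsilon(\eta)\le\beta^2V$.

**The cost of precision.** Let $b_t=|c_{A_t}|^2/V$ in active rounds and $b_t=0$ in inactive rounds. Since $\varphi_t$ and $\theta^\star$ are independent given $\mathcal F_{t-1}$,
$$\mathbb E[\langle\theta^\star,\varphi_t\rangle\mid\mathcal F_{t-1}]=\tfrac12\Delta V\,\mathbb E[b_t\mid\mathcal F_{t-1}].\tag{6}$$
Let $x_t=\operatorname{tr}H_t/(m\tau_t)$. By (4), $(1+\gamma)x_{t+1}-x_t\le\gamma b_t$, that is, $b_t\ge x_{t+1}+(x_{t+1}-x_t)/\gamma$. Once $T_0\ge\eta^{-2}$ we also have $x_{T_0+1}\le C$. Summing gives
$$\sum_{t>T_0}b_t\ge\sum_{t>T_0}x_t-C/\gamma.\tag{7}$$

**The cost of imprecision.** Condition on $\mathcal F_{t-1}$ in an active round, and drop the index $t$. Define
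$$M=(J^\top H^{-1}J)^{1/2},\qquad\zeta=O^\top M^{-1}J^\top H^{-1/2}\xi,\qquad c=c_{q(\zeta)}.$$
Given $(Z,O)$, the vector $\zeta$ is standard Gaussian in $\mathbb R^m$. It is therefore independent of $(Z,O)$. We compare the optimal action with the action $q(\zeta)$.

Decompose $\theta^\star=\hat\theta+H^{-1/2}\xi+H^{-1/2}(u-\xi)$ inside $\mathbb E\langle\theta^\star,JOc\rangle$.

* The first term contributes $0$, because $\mathbb Ec=0$.
* The second contributes $\mathbb E\langle O^\top MO\zeta,c\rangle=V\operatorname{tr}(M)/m$, by Lemma 1 and $\mathbb E[O^\top MO]=(\operatorname{tr}(M)/m)I_m$.
* The third is at most $\bar c\operatorname{tr}(M)\,\mathbb E|u-\xi|$ in absolute value, because $|H^{-1/2}Jy|=|My|$ for all $y$.

Since $M^{-2}\preceq J^\top HJ$, Jensen's inequality gives
$$\operatorname{tr}(M)/m\ge(\operatorname{tr}(M^{-2})/m)^{-1/2}\ge(\tau x)^{-1/2}.$$
Call round $t$ *good* if it is active and $m\bar c\,\mathbb E[|u_t-\xi_t|\mid\mathcal F_{t-1}]\le\beta V$. In a good round we obtain
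$$\sqrt\tau\,\mathbb E\langle\theta^\star,JOc\rangle\ge(1-\beta)Vx^{-1/2}.$$
For the component along $\bar\theta$, use that $c$ is independent of $\hat\theta$, that $\mathbb E\hat\theta=\bar\theta$, and that $|\theta^\star-\hat\theta|\le2r$:
$$\mathbb E\big[|c|^2\langle\theta^\star,\bar\theta\rangle\big]/|\bar\theta|^2\le V+2r\bar c^2/\beta\le(1+\beta)V.$$
It follows that in good rounds
$$\mathbb E[\langle\theta^\star,\varphi_t(A_t^\star)\rangle\mid\mathcal F_{t-1}]\le\Delta V\Big(\frac{1+\beta}2-(1-\beta)x_t^{-1/2}\,\mathbb 1\{t\text{ good}\}\Big).\tag{8}$$
In the other active rounds, (8) follows by comparing with $q(\zeta')$ for an independent standard Gaussian $\zeta'$. In inactive rounds it is trivial.

**Combining the two costs.** From (6), (7), (8) and the inequality $x/2+x^{-1/2}\ge3/2$,
$$\sum_{t>T_0}\mathbb Es_t\ge\Delta V\sum_{t>T_0}\Big(\frac32(1-\beta)\,\mathbb P(t\text{ good})-\frac{1+\beta}2\Big)-\frac{C\Delta}\gamma.$$
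By Markov's inequality and the choice of $\eta$,
$$\mathbb P(t\text{ not good})\le\mathbb P(|\theta^\star|<2\beta)+\beta^{-2}\,\mathbb E|\theta^\star-\bar\theta_t|^2+\beta.$$
For $t>T_0$ we have $\mathbb E|\theta^\star-\bar\theta_t|^2\le\mathbb E|\theta^\star-\bar\theta_{T_0+1}|^2$. The right side does not depend on the algorithm. It tends to zero by $L^2$ martingale convergence, since an infinite initial phase would determine $\theta^\star$ by the law of large numbers.

Finally, $1/\gamma=o(T)$ and $\nu\Delta VT=\sqrt{\frac{1-\beta}{1+\beta}\,\nu mVT\log T}$. By (5),
$$\liminf_{T\to\infty}\frac{\sup_{\rm adv}\inf_{\rm alg}R_T}{\sqrt{\nu mVT\log T}}\ge\sqrt{\tfrac{1-\beta}{1+\beta}}\,\Big(\tfrac32(1-\beta)\big(1-\beta-\mathbb P(|\theta^\star|<2\beta)\big)-\tfrac{1+\beta}2\Big).$$
The right side tends to $1$ as $\beta\to0$. ∎

### 5.3 The proof of Theorem 3

We linearize the regret, apply Lemma 1 in the $d-1$ directions transverse to the parameter, and show that the radial direction is negligible. Fix $\eta$ with $\varepsilon=\varepsilon(\eta)\le1$, and define
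$$w_t(a)=\sqrt{\alpha_t(a)}\,H_t^{-1/2}\varphi_t(a),\qquad v_t(a)=\sqrt{\alpha_t(a)}\,w_t(a),\qquad w_t=w_t(A_t).$$
Then $|w_t(a)|^2\le\omega:=\nu B^2\eta^2$ and $\det H_{t+1}=(1+|w_t|^2)\det H_t$. Consequently $\sum_t|w_t|^2\le(1+\omega)d\log(1+\omega T)$.

**Linearization.** By (3) and the mean value theorem,
$$\ell_t(\theta^\star,a)-\ell_t(\hat\theta_t,a)=\langle v_t(a),u_t\rangle+\chi_t(a),$$
$$|\chi_t(a)|\le(2Br+|D_t(a)|)\,|\langle\theta^\star-\hat\theta_t,\varphi_t(a)\rangle|\le Cr|w_t(a)||u_t|+C|D_t(a)|.$$
Subtracting the conditional mean given $(Z,\mathcal F_{t-1},X_t)$ yields, for every $a$,
$$\bar\ell_t(a)-\ell_t(\theta^\star,a)\le-\langle v_t(a),\xi_t\rangle+C|D_t(a)|+C|w_t(a)|\big(|u_t-\xi_t|+r|u_t|+r\,\mathbb E_t[|u_t|\mid Z]\big).$$
We take $a=A_t^\star$. We have $\mathbb E|u_t|^2\le C$ and $\mathbb E|w_t(A_t^\star)|^2=\mathbb E|w_t|^2$. The usual decoupling step (Russo and Van Roy, 2016; Zhang, 2022) gives
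$$\mathbb E_t|D_t(A_t^\star)|\le\sum_a\sqrt{\pi_t(a)\,\mathbb E_tD_t(a)^2}\le\sqrt{K\,\mathbb E_tD_t(A_t)^2}.$$
By (1), Lemma 2 and the Cauchy–Schwarz inequality,
$$R_T\le-\sum_t\mathbb E\langle v_t(A_t^\star),\xi_t\rangle+C\sqrt{T\log(2/\eta)}+C(\varepsilon+r)\sqrt{T\log T}.\tag{9}$$

**Splitting off the radial direction.** For $\theta\ne0$ let
$$n_t(\theta)=\frac{H_t^{1/2}\theta}{|\theta|_{H_t}},\qquad\Pi_t(\theta)=I_d-n_t(\theta)n_t(\theta)^\top,\qquad y_t(\theta)=\operatorname{Var}_{a\sim\pi_t}\big(\alpha_t(a)\langle\theta,\varphi_t(a)\rangle\big).$$
Draw a fresh sample $\theta'\sim Q_t$ and condition on $(\mathcal F_{t-1},X_t,\theta')$. Then $\xi_t$ is still standard Gaussian and $A_t^\star\sim\pi_t$.

Apply part 1 of Lemma 1 on the $m$-dimensional range of $\Pi_t(\theta')$. Along $n_t(\theta')$, bound the covariance by the product of standard deviations. This gives
$$-\mathbb E_t[\langle v_t(A_t^\star),\xi_t\rangle\mid\theta']\le\sqrt{\nu V\,\mathbb E_t\big[|\Pi_t(\theta')w_t(A_t^\star)|^2\mid\theta'\big]}+\sqrt{y_t(\theta')/|\theta'|_{H_t}^2}.$$
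Given $(\mathcal F_{t-1},X_t)$, the pairs $(A_t^\star,\theta')$ and $(A_t,\theta^\star)$ both have law $\pi_t\otimes Q_t$. With $g_t=|\theta^\star|_{H_t}^2$, we conclude that
$$-\sum_t\mathbb E\langle v_t(A_t^\star),\xi_t\rangle\le\sqrt{\nu VT\,\mathbb E\sum_t|\Pi_t(\theta^\star)w_t|^2}+\sqrt{T\,\mathbb E\sum_t\frac{y_t(\theta^\star)}{g_t}}.\tag{10}$$

**The transverse term.** Let $\Phi_t=|\theta^\star|^2\det(H_t)/g_t$. In an orthonormal basis beginning with $\theta^\star/|\theta^\star|$, this is the determinant of an $m\times m$ Schur complement of $H_t$. Thus $\Phi_1=\eta^{-2m}$ and $\Phi_{T+1}\le\eta^{-2m}(1+\omega T)^m$. Using $\log x\ge1-1/x$,
$$\log\frac{\Phi_{t+1}}{\Phi_t}=\log\frac{1+|w_t|^2}{1+\langle w_t,n_t(\theta^\star)\rangle^2}\ge\frac{|\Pi_t(\theta^\star)w_t|^2}{1+\omega}.$$
Therefore
$$\sum_t|\Pi_t(\theta^\star)w_t|^2\le(1+\omega)\,m\log(1+\omega T).\tag{11}$$

**The radial term.** The actions that TS plays have nearly equal logits. Appendix A.2 proves this in the following form.

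**Lemma 3.** *Under TS, $\sum_t\mathbb E\,y_t(\theta^\star)\le C\log^2T$.*

Rounds with $g_t>\log^2T$ thus contribute at most $C$ to $\mathbb E\sum_ty_t(\theta^\star)/g_t$. For the remaining rounds we use
$$y_t(\theta^\star)\le\nu\,\mathbb E_t[g_{t+1}-g_t\mid\theta^\star],\qquad 1\le g_{t+1}/g_t\le1+\omega,\qquad g_1\ge|\theta^\star|^2.$$
Their contribution is at most
$$\nu(1+\omega)\,\mathbb E\sum_t\mathbb 1\{g_t\le\log^2T\}\log\frac{g_{t+1}}{g_t}\le C\,\mathbb E\log_+\frac{(1+\omega)\log^2T}{|\theta^\star|^2}.$$
By the Donsker–Varadhan inequality, with $\xi\sim\mathcal N(0,I_d)$,
$$\mathbb E\log_+(1/|\theta^\star|)\le\mathrm{KL}(Q_1\|\mathcal N(0,I_d))+\log\mathbb E\max\{1,1/|\xi|\}.$$
The right side is finite by Assumption 1 and $d\ge2$. Hence $\mathbb E\sum_ty_t(\theta^\star)/g_t\le C\log\log T$ for large $T$.

Combining this with (9), (10) and (11),
$$\limsup_{T\to\infty}\frac{\sup_{\rm adv}R_T}{\sqrt{T\log T}}\le\sqrt{(1+\omega)\nu mV}+C(\varepsilon+r).$$
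TS does not depend on $\eta$, so we may let $\eta\to0$. ∎

## 6 Conclusion

For each prior satisfying Assumption 1, the worst-case regret depends on the number of actions through the $K$-means objective of a Gaussian, and TS attains the optimal constant. This gives the exact long-horizon room for improvement in the linear-logit and linear-Gaussian bounds of Neu et al.

Our results are asymptotic, with the prior fixed. The lower-order terms may depend on the smallest slope of the sigmoid, so we do not address the finite-time regime in which that slope shrinks with $T$. The adversary of Theorem 2 knows the horizon and uses its adaptivity to follow the posterior mean. We do not know the exact constant for singular continuous priors, where Lemma 2 is unavailable.

## References

* Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
* M. Abeille, L. Faury, C. Calauzènes. Instance-wise minimax-optimal algorithms for logistic bandits. AISTATS, 2021.
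* F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 2010.
* S. Bae, D. Lee. Logistic bandits with $\tilde O(\sqrt{dT})$ regret without context diversity assumptions. arXiv:2604.22161, 2026.
* T. Cover, J. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.
* S. Dong, B. Van Roy. An information-theoretic analysis for Thompson sampling with many actions. NeurIPS, 2018.
* L. Faury, M. Abeille, C. Calauzènes, O. Fercoq. Improved optimistic algorithms for logistic bandits. ICML, 2020.
* A. Gouverneur, B. Rodríguez-Gálvez, T. Oechtering, M. Skoglund. An information-theoretic analysis of Thompson sampling for logistic bandits. arXiv:2412.02861, 2024.
* S. Graf, H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.
* T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
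* Y. Li, Y. Wang, Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. COLT, 2019.
* Y. Li, Y. Wang, X. Chen, Y. Zhou. Tight regret bounds for infinite-armed linear contextual bandits. AISTATS, 2021.
* J. Max. Quantizing for minimum distortion. *IRE Transactions on Information Theory*, 1960.
* G. Neu, J. Olkhovskaya, M. Papini, L. Schwartz. Lifting the information ratio: An information-theoretic analysis of Thompson sampling for contextual bandits. NeurIPS, 2022.
* P. Rusmevichientong, J. Tsitsiklis. Linearly parameterized bandits. *Mathematics of Operations Research*, 2010.
* D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
* D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.
* P. Singhvi, Y. Zou, A. Bhattacharjee. Exact Bayes regret and asymptotic optimality in high-dimensional Gaussian bandits. arXiv:2609.28718, 2026.
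* M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 1996.
* W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 1933.
* T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science*, 2022.
* Y. Zhu, J. Duchi, B. Van Roy. Prior diffusiveness and regret in the linear-Gaussian bandit. arXiv:2601.02022, 2026.

## A Omitted proofs

### A.1 The proof of Lemma 2

**Part 1.** Given $(\mathcal F_{t-1},X_t,A_t)$, the loss $L_t$ is sub-Gaussian with variance proxy at most $C$. Indeed, it is either Bernoulli, or a bounded variable plus independent Gaussian noise, or Gaussian with bounded variance. The Donsker–Varadhan inequality then gives
$$\mathbb ED_t(A_t)^2\le C\,I(Z;L_t\mid\mathcal F_{t-1},X_t,A_t).$$
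By the chain rule and data processing, these information terms sum to at most
$$I(Z;\theta^\star)=h(Z)-h(N)+d\log(1/\eta).$$
The second moment of $Z$ and the density of $N$ are bounded uniformly in $\eta$. Thus $h(Z)-h(N)\le C$, which proves part 1.

**Part 2.** Let $Q_t^Z$ be the law of $\theta^\star$ given $(Z,\mathcal F_{t-1})$. We compare it first with the posterior under a Gaussian prior, and then with a Gaussian.

*Changing the prior.* Let $\psi$ be an antiderivative of $\mu$. Under the prior $\mathcal N(Z,\eta^2I_d)$, the posterior $\widetilde Q_t$ has density proportional to $e^{-U}$, where
$$U(\theta)=\frac{|\theta-Z|^2}{2\eta^2}+\sum_{s<t}\big(\psi(\langle\theta,\varphi_s\rangle)-L_s\langle\theta,\varphi_s\rangle\big).$$
Consider the true joint law of $(Z,\theta^\star,\text{history})$, and the law obtained by replacing only $Q_1^Z$ with $\mathcal N(Z,\eta^2I_d)$. Expanding their relative entropy by the chain rule in the two possible orders gives
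$$\mathbb E\,\mathrm{KL}(Q_t^Z\|\widetilde Q_t)\le\mathbb E\,\mathrm{KL}\big(Q_1^Z\|\mathcal N(Z,\eta^2I_d)\big)=h(Z)-h(\theta^\star)+\mathrm{KL}\big(\operatorname{law}(N)\|\mathcal N(0,I_d)\big).\tag{12}$$
The equality uses $h(\theta^\star\mid Z)=h(\theta^\star)+h(\eta N)-h(Z)$.

The last term in (12) tends to zero with $\eta$. Also $Z\to\theta^\star$ in $L^2$, so lower semicontinuity of $\mathrm{KL}(\cdot\|\mathcal N(0,I_d))$ gives $\limsup_{\eta\to0}h(Z)\le h(\theta^\star)$. Hence the right side of (12) tends to zero.

*Controlling the Hessian.* By (3), the inequality $|D|\le r+D^2/r$, and $I_d\preceq r^4H_t$, we have on $\mathcal B$
$$\pm(\nabla^2U-H_t)\preceq C\Big(r+r^3\sum_{s<t}D_s(A_s)^2\Big)H_t.$$
We also have $H_t/C\preceq\nabla^2U\preceq CH_t$ on $\mathcal B$. In the logistic model this holds because $|\theta|\le S+2$ there. In the Gaussian model $\nabla^2U=H_t$.

Combining the two bounds, there is a $(Z,\mathcal F_{t-1})$-measurable $\lambda\in[1,C]$ with
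$$\lambda^{-1}H_t\preceq\nabla^2U\preceq\lambda H_t\ \text{ on }\mathcal B,\qquad\lambda-1\le C\Big(r+r^3\sum_{s<t}D_s(A_s)^2\Big).$$
Part 1 gives $\mathbb E[\lambda-1]\le Cr$.

*Comparing with a Gaussian.* Let $\theta^\circ$ minimize $U$ over $\mathcal B$. First-order optimality gives
$$U(\theta)\ge U(\theta^\circ)+\frac{|\theta-\theta^\circ|_{H_t}^2}{2\lambda}\qquad\text{for }\theta\in\mathcal B.\tag{13}$$
For an upper bound we use $|(\log\mu')'|\le1$, as in Bach (2010), and $|H_t^{-1/2}y|\le\eta|y|$. For all $y\in\mathbb R^d$,
$$U(\theta^\circ+H_t^{-1/2}y)\le U(\theta^\circ)+\langle\nabla U(\theta^\circ),H_t^{-1/2}y\rangle+\tfrac\lambda2e^{B\eta|y|}|y|^2.$$
Integrate the resulting lower bound on $e^{-U}$. Pairing $y$ with $-y$ removes the linear term, since $\cosh\ge1$. Rescaling $y$ by $\sqrt\lambda$ then gives
$$\int e^{-U}\ge e^{-U(\theta^\circ)}\,\frac{(2\pi/\lambda)^{d/2}}{\sqrt{\det H_t}}\,j(\eta),\qquad j(\eta)=(2\pi)^{-d/2}\int\exp\big(-\tfrac12e^{B\eta|y|}|y|^2\big)\,dy.$$
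By dominated convergence, $j(\eta)\to1$ as $\eta\to0$.

Let $\Gamma=\mathcal N(\theta^\circ,\lambda H_t^{-1})$. The last display and (13) show that $d\widetilde Q_t/d\Gamma\le\lambda^d/j(\eta)$ on $\mathcal B$. Since $Q_t^Z$ is supported on $\mathcal B$,
$$\mathbb E\,\mathrm{KL}(Q_t^Z\|\Gamma)\le\mathbb E\,\mathrm{KL}(Q_t^Z\|\widetilde Q_t)+Cr-\log j(\eta).\tag{14}$$

*Coupling.* Talagrand's (1996) inequality states that any law $P$ on $\mathbb R^d$ can be coupled with $\mathcal N(0,I_d)$ at mean squared distance at most $2\,\mathrm{KL}(P\|\mathcal N(0,I_d))$. Apply it, given $(Z,\mathcal F_{t-1})$, to $Y=\lambda^{-1/2}H_t^{1/2}(\theta^\star-\theta^\circ)$, and let $\xi_t$ be the coupled Gaussian. The vector $u_t-\xi_t$ equals $\sqrt\lambda\,Y-\xi_t$ minus its conditional mean. Therefore
$$\mathbb E|u_t-\xi_t|^2\le\mathbb E|\sqrt\lambda\,Y-\xi_t|^2\le C\,\mathbb E\,\mathrm{KL}(Q_t^Z\|\Gamma)+2d\,\mathbb E(\sqrt\lambda-1)^2.$$
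By (12), (14) and $(\sqrt\lambda-1)^2\le\lambda-1$, the right side tends to zero with $\eta$, uniformly over rounds and strategies. ∎

### A.2 The proof of Lemma 3

Let $P_t=I_d+\sum_{s<t}\varphi_s\varphi_s^\top$ and
$$G_t(\theta)=\theta+\sum_{s<t}\big(\mu(\langle\theta,\varphi_s\rangle)-L_s\big)\varphi_s.$$
Given $\theta^\star$, the noise is conditionally 1-sub-Gaussian. Theorem 1 of Abbasi-Yadkori et al. (2011) then states that, with probability at least $1-\delta$,
$$|G_t(\theta^\star)-\theta^\star|^2_{P_t^{-1}}\le\log\det P_t+2\log(1/\delta).$$
Under Assumption 1, $|\theta^\star|^2\le C\log T$ with probability at least $1-T^{-2}$. Hence $|G_t(\theta^\star)|^2_{P_t^{-1}}\le C\log T$ with probability at least $1-2T^{-2}$.

The same bound holds for any $\theta'$ whose law given $\mathcal F_{t-1}$ is $Q_t$. Since $\mu'\ge1/C$ on the relevant logits,
$$\langle G_t(\theta')-G_t(\theta^\star),\theta'-\theta^\star\rangle\ge|\theta'-\theta^\star|_{P_t}^2/C.$$
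It follows that $|\theta'-\theta^\star|^2_{P_t}\le C\log T$ with probability at least $1-4T^{-2}$.

Let $A'_t$ be either $A_t$ or $A_t^\star$, so that its conditional law is $\pi_t$. On the exceptional event we use Cauchy–Schwarz and the finite fourth moment of the prior. This gives
$$\mathbb E\langle\theta'-\theta^\star,\varphi_t(A'_t)\rangle^2\le C\log T\cdot\mathbb E|\varphi_t|^2_{P_t^{-1}}+C/T.\tag{15}$$
The right side sums over $t$ to at most $C\log^2T$, because $\sum_t|\varphi_t|^2_{P_t^{-1}}\le(1+B^2)\log\det P_{T+1}$.

Now put $z=\langle\theta^\star,\varphi_t\rangle$, $z^\star=\langle\theta^\star,\varphi_t(A_t^\star)\rangle$ and $F(x)=x\mu'(x)$. The function $F$ is Lipschitz in both models. Since $z^\star$ is determined by $(\theta^\star,X_t)$,
$$\mathbb E\,y_t(\theta^\star)\le\mathbb E\big(\alpha_t(A_t)z-F(z^\star)\big)^2\le2\,\mathbb E\big(\alpha_t(A_t)z-F(z)\big)^2+C\,\mathbb E(z-z^\star)^2.$$

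The first term vanishes in the Gaussian model. In the logistic model it is at most
$$C\,\mathbb E\big(\bar\ell_t(A_t)-\ell_t(\theta^\star,A_t)\big)^2\le C\,\mathbb E\langle\theta'-\theta^\star,\varphi_t\rangle^2,$$
by Jensen's inequality with a fresh sample $\theta'\sim Q_t$. For the second term, $A_t$ is optimal for the sample $\theta_t$, so
$$0\le z-z^\star\le\langle\theta^\star-\theta_t,\varphi_t(A_t)-\varphi_t(A_t^\star)\rangle.$$
Applying (15) to both terms and summing over $t$ completes the proof. ∎
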